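\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathptmx}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\Forb}{\operatorname{Forb}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Gd}{\Gamma_{\mathrm{det}}}
\newcommand{\Gr}{\Gamma_{\mathrm{rand}}}

\begin{document}

\title{Rolling-Horizon Portfolio Optimization under Risk Constraints:
Competitiveness Is Equivalent to Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what is lost when a multi-period portfolio problem with risk
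constraints and transaction costs is run on a rolling horizon. An investor
in \(n\) assets sees \(T\) periods ahead and is compared with the best plan
for all \(N\) periods. That plan obeys a limit on a positively homogeneous
risk measure \(\varrho\), while the investor may use a more lenient measure
\(\varrho'\). We prove that a policy with bounded competitive ratio exists if
and only if
\(\varrho'(Y_1+\dots+Y_n)\le\varrho(Y_1)+\dots+\varrho(Y_n)\) for all losses
\(Y_i\). If the inequality holds, the ratio \(n\) is attainable. If it fails,
the ratio tends to infinity with \(N/T\), even for randomized policies with
unlimited computing power. In particular, an unrelaxed limit can be followed
competitively exactly when the risk measure is coherent, and a Value-at-Risk
(VaR) limit exactly when the permitted number of exceedances is multiplied
by at least \(n\). We also obtain growth rates. Without relaxation, the
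optimal deterministic ratio is \(\Omega((N/T)^{1/3})\) for every noncoherent
measure. For VaR with at least \(n-1\) permitted exceedances it is
\(\Theta((N/T)^{1-1/n})\), the largest order possible for any risk measure.
Randomization makes the growth at most polylogarithmic.
\end{abstract}

\section{Introduction}

Limits on risk have been part of portfolio selection since Markowitz
\cite{Markowitz}. Value-at-Risk (VaR) is a common way of expressing such a
limit, but it is not subadditive and hence not coherent \cite{Artzner}.
Conditional Value-at-Risk (CVaR) is coherent and leads to convex problems
\cite{RU}. In optimization, the missing subadditivity of VaR is usually
treated as a computational obstacle that a good enough solver would remove.

Difference-of-convex (DC) methods are one family of such solvers. They were
developed for single-period VaR constraints in \cite{Wozabal,Thormann}.
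Nguyen \cite{Nguyen} recently extended them to a \(T\)-period model with
periodwise VaR constraints, proportional transaction costs and a quadratic
regularizer. That model is used on a rolling horizon: at each date \(T\)
periods are planned, and the first allocation is carried out. The
convergence theory in \cite{Nguyen} concerns a single planning problem. It
leaves open whether the allocations actually carried out can come close to
the best plan for the whole investment period.

Questions of this kind are the subject of competitive analysis. Friedman and
Linial \cite{FL} conjectured that a sequence of convex constraints can be
followed online at a bounded multiple of the optimal movement cost. This was
proved in \cite{BLLS}, and ratios linear in the dimension were obtained in
\cite{AGTG,Sellke}. For nonconvex costs, lookahead helps under a growth
condition around the minimizers \cite{LGW}. The closest negative result is
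due to Bubeck, Rabani and Sellke \cite[Lemma~2.3]{BRS}, who showed that
unions of two intervals cannot be followed competitively. This essentially
covers an unrelaxed VaR constraint on two assets. However, we know of no
result that determines which risk constraints can be followed, how far the
others must be relaxed, or how the loss depends on the planning horizon.

We address these three questions in the model of \cite{Nguyen}, with VaR
replaced by an arbitrary positively homogeneous risk measure. The benchmark
plan obeys a limit on \(\varrho\), and the investor obeys the same limit on a
measure \(\varrho'\le\varrho\). Our main result, Theorem~\ref{thm:main},
states that with \(n\) assets a bounded competitive ratio is attainable if
and only if
\begin{equation}
\label{Cn}
\varrho'(Y_1+\dots+Y_n)\le\varrho(Y_1)+\dots+\varrho(Y_n)
\quad\text{for all losses }Y_1,\dots,Y_n.
\end{equation}
For \(\varrho'=\varrho\), this characterizes coherence through trading
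costs. The obstruction is a lack of information, so no solver can remove it.
Condition~\eqref{Cn} says that \(\varrho'\) lies below the \(n\)-fold
inf-convolution of \(\varrho\). That function is known from risk sharing and
regulatory arbitrage, where it gives the capital required of a firm split
into \(n\) subsidiaries \cite{Galichon,ELW}. Here the number of assets takes
the place of the number of subsidiaries.

Sufficiency of~\eqref{Cn} follows quickly from Sellke's theorem and
Carath\'eodory's theorem. The main work is necessity. A violation
of~\eqref{Cn} may need all \(n\) losses, in which case every mixture of
\(n-1\) acceptable portfolios is open to the investor and one-dimensional
arguments do not apply. We show that any violation can be used to forbid all
portfolios outside certain slabs, while every point of a suitable product
grid stays acceptable. We then remove slabs at random, on a separate time
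scale in each coordinate. The grid is modeled on the stretched grid of Bukh,
Matou\v sek and Nivasch \cite{BMN}. Lower bounds on rapidly increasing point
sets go back to Karloff, Rabani and Ravid \cite{KRR}, and games in which one
coordinate out of several must be served appear in \cite{KT}. Requests were
repeated to force a move in \cite{BRS}, and to cancel lookahead in
\cite{LGW}.

We then estimate the loss over \(N\) periods. Without relaxation, the optimal
deterministic ratio is either at most \(n\) or at least of order
\((N/T)^{1/3}\). It is never of larger order than \((N/T)^{1-1/n}\), and VaR
attains this order when at least \(n-1\) exceedances are permitted. For VaR,
the growth remains polynomial when the permitted number of exceedances is
multiplied by up to \(n/4\).

Section~\ref{sec2} collects definitions and known results.
Section~\ref{sec3} presents the rolling-horizon model and its reformulation
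as a chasing game. Section~\ref{sec4} proves the characterization,
Section~\ref{sec5} establishes the growth rates, and Section~\ref{sec6}
gives concluding comments.

\section{Preliminaries}
\label{sec2}

This section fixes the class of risk measures and states the results from
online optimization and convex geometry on which we rely.

There are \(S\) scenarios with fixed probabilities \(p_1,\dots,p_S>0\). A
loss is a vector \(Y\in\R^S\), and real numbers are identified with constant
vectors. By a \emph{risk measure} we mean a function \(\varrho:\R^S\to\R\)
that is nondecreasing in each component and satisfies
\[
\varrho(aY+c)=a\varrho(Y)+c,\qquad a\ge0,\ c\in\R .
\]
It follows that \(\varrho(c)=c\) and
\(|\varrho(Y)-\varrho(Y')|\le\|Y-Y'\|_\infty\). A risk measure is
\emph{coherent} if it is subadditive.

For \(0\le k<S\), let \(V_k(Y)\) be the \((k+1)\)th largest component of
\(Y\). Then \(V_k\) is a risk measure, and \(V_k(Y)\le\tau\) exactly when at
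most \(k\) components exceed \(\tau\). For equally likely scenarios,
\(\operatorname{VaR}_\alpha=V_k\) with \(k=\lfloor(1-\alpha)S\rfloor\). The
next lemma is the finite-scenario form of a known quantile inequality
\cite{ELW}.

\begin{lemma}
\label{lem:var}
Let \(0\le k\le k'<S\). The pair \(\varrho=V_k\), \(\varrho'=V_{k'}\)
satisfies~\eqref{Cn} if and only if \(k'\ge nk\).
\end{lemma}

\begin{proof}
Each \(Y_i\) exceeds \(V_k(Y_i)\) in at most \(k\) scenarios. Hence
\(\sum_iY_i\) exceeds \(\sum_iV_k(Y_i)\) in at most \(nk\) scenarios, which
gives~\eqref{Cn} when \(k'\ge nk\). If \(k'<nk\), divide \(k'+1\) scenarios
into \(n\) groups of size at most \(k\), and let \(Y_i\) be the indicator of
the \(i\)th group. Then \(V_k(Y_i)=0\), while \(V_{k'}(\sum_iY_i)=1\).
\end{proof}

We next recall the \emph{task problem} on a metric space with starting point
\(w_0\). Nonnegative functions \(g_1,g_2,\dots\) arrive one at a time. After
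seeing \(g_r\), an online algorithm chooses \(w_r\) and pays
\(g_r(w_r)+\dist(w_r,w_{r-1})\). We write \(\opt\) for the least total cost
when all the functions are known in advance.

\begin{lemma}[Sellke {\cite[Theorem~1.1]{Sellke}}]
\label{lem:sellke}
In every \(d\)-dimensional normed space there is a deterministic online
algorithm whose cost is at most \((d+1)\opt\) whenever all \(g_r\) are finite
and convex.
\end{lemma}

On a space with at most \(M\) points, \(M\ge2\), there are online algorithms
with expected cost at most \(\beta\cdot\opt\) plus a constant independent of
the tasks. One may take \(\beta=2M-1\) with a deterministic algorithm
\cite{BLS}, and \(\beta=O(\log^2M)\) with a randomized one \cite{BCLL}. We
need control of the additive constant.

\begin{lemma}
\label{lem:mts}
Suppose that all points of the finite space lie within distance \(D>0\) of
\(w_0\), and let \(\beta\ge1\) be either value above. Then there is an
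algorithm of the same type whose expected cost, including a final return to
\(w_0\), is at most \(\beta(\opt+4D)\).
\end{lemma}

\begin{proof}
Let \(\operatorname{cost}(\mathbf g)\) be the expected cost of the cited
algorithm on a task sequence \(\mathbf g\). The difference
\(\operatorname{cost}-\beta\opt\) is bounded above, so some sequence
\(\mathbf g_0\) comes within \(D\) of its supremum. For every \(\mathbf g\),
the concatenation \(\mathbf g_0\mathbf g\) satisfies
\[
\operatorname{cost}(\mathbf g_0\mathbf g)-\operatorname{cost}(\mathbf g_0)
\le\beta\bigl(\opt(\mathbf g_0\mathbf g)-\opt(\mathbf g_0)\bigr)+D
\le\beta\bigl(D+\opt(\mathbf g)\bigr)+D .
\]
Simulate the algorithm on \(\mathbf g_0\), move to its position, follow it on
\(\mathbf g\), and return to \(w_0\). The two extra moves cost at most
\(2D\).
\end{proof}

Our last tool is a classical lemma on evenly spread vectors.

\begin{lemma}[Gale \cite{Gale}]
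\label{lem:gale}
For all integers \(d,j\ge1\), there are \(a_1,\dots,a_{2j+d-1}\in\R^d\) such
that, for every \(u\ne0\), at least \(j\) of the numbers
\(\langle a_i,u\rangle\) are negative.
\end{lemma}

\section{Rolling-Horizon Portfolio Problem and Chasing Reformulation}
\label{sec3}

We first define the model and its competitive ratios. We then turn a
portfolio policy into a strategy for a geometric game, in which all our lower
bounds will be proved.

\subsection{Rolling-Horizon Portfolio Model}

Fix \(n\ge2\) assets, risk measures \(\varrho'\le\varrho\), a limit
\(\tau\in\R\), weights \(\lambda_1>0\) and \(\lambda_2\ge0\), and
transaction-cost coefficients \(c_1,\dots,c_n>0\). Let \(X\) be the unit
simplex in \(\R^n\), and put
\[
\|x\|_c:=\lambda_1\sum_{i=1}^nc_i|x_i|,
\qquad
\kappa:=2c_{\max}/c_{\min}.
\]

An \emph{instance} with \(N\) periods consists of an initial holding
\(x^0\in X\) and return scenarios \(\xi^t_j\in\R^n\), \(t\le N\), \(j\le S\).
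The loss in period \(t\) is \(L^t(x):=(-\langle\xi^t_j,x\rangle)_{j\le S}\).
We require that every set
\[
\Omega_t:=\{x\in X:\varrho(L^t(x))\le\tau\}
\]
be nonempty. The cost of a plan \((x^1,\dots,x^N)\in X^N\) is
\begin{equation}
\label{cost}
\sum_{t=1}^N\bigl(f_t(x^t)+\|x^t-x^{t-1}\|_c\bigr),
\qquad
f_t(x):=\sum_{j=1}^Sp_jL^t_j(x)+\lambda_2\|x\|_2^2-m_t ,
\end{equation}
where \(m_t\) is chosen so that \(\min_Xf_t=0\). Apart from the constants
\(m_t\), which do not affect optimal plans, this is the objective of
\cite{Nguyen}. It adds the transaction costs to the shortfall from the best
unconstrained portfolio of each period. Let \(v^*\) be the minimum
of~\eqref{cost} subject to \(x^t\in\Omega_t\) for all \(t\).

A \emph{policy with planning horizon} \(T\le N\) chooses \(x^t\in X\) on the
basis of \(N\), \(x^0\) and the scenarios of periods up to \(t+T-1\). Its
choices must satisfy
\[
\varrho'(L^t(x^t))\le\tau,\qquad t=1,\dots,N .
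\]
The case \(\varrho'=\varrho\) is called \emph{unrelaxed}. A randomized policy
may also use a random seed that is independent of the instance, and it must
satisfy the constraints almost surely. There is no restriction on
computation. Solving a \(T\)-period problem by any method that returns a
feasible plan, and carrying out the first allocation, is one example of a
policy.

A policy is \emph{\(\gamma\)-competitive} if its expected cost is at most
\(\gamma v^*\) on every instance with \(N\) periods. We denote by
\(\Gd(N,T)\) and \(\Gr(N,T)\) the infimum of such \(\gamma\) over
deterministic and randomized policies, respectively. Clearly
\(\Gr\le\Gd\).

\subsection{Chasing Reformulation}

Let \(1\le d\le n-1\). Balls and distances in \(\R^d\) refer to the
\(\ell_1\)-norm, and \(B(x,h)\) is the open ball. A \emph{request} is an
affine map \(\Psi:\R^d\to\R^S\). It \emph{accepts} the points of the closed
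set \(\Acc(\Psi)\) and \emph{forbids} those of the open set \(\Forb(\Psi)\),
where
\[
\Acc(\Psi):=\{z:\varrho(\Psi(z))\le0\},
\qquad
\Forb(\Psi):=\{z:\varrho'(\Psi(z))>0\}.
\]
A real affine function \(\phi\) is a request that accepts \(\{\phi\le0\}\)
and forbids \(\{\phi>0\}\).

A \emph{chaser} receives requests \(\Psi_1,\dots,\Psi_R\) one at a time and
answers \(\Psi_r\) with a point \(z^r\notin\Forb(\Psi_r)\). An \emph{accepted
path} is a sequence \(y^r\in\Acc(\Psi_r)\). We write
\(\len(z):=\sum_{r=1}^R\|z^r-z^{r-1}\|_1\), with \(z^0:=0\).

\begin{lemma}
\label{lem:transfer}
Suppose that a \(\gamma\)-competitive policy exists. Let \(R\le N/T\),
\(b>0\) and \(0<s\le1/(nb)\). Then there is a chaser, defined for all
requests that accept some point of norm at most \(b\), such that
\begin{equation}
\label{transfer}
\E\len(z)\le\kappa\gamma\bigl(\len(y)+C_bNs\bigr),
\qquad
C_b:=\frac{1+2\lambda_2b^2}{2\lambda_1c_{\max}},
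\end{equation}
for every sequence of \(R\) such requests and every accepted path with
\(\max_r\|y^r\|_1\le b\). The chaser is deterministic if the policy is.
\end{lemma}

\begin{proof}
Let \(x^0=(1/n,\dots,1/n)\), and let \(e_i\) be the unit vectors of \(\R^n\).
Define
\[
\pi(x):=\frac1s\Bigl(x_i-\frac1n\Bigr)_{i\le d},
\qquad
\iota(y):=x^0+s\sum_{i=1}^dy_i(e_i-e_n).
\]
Then \(\pi(\iota(y))=y\), and \(\iota(y)\in X\) if \(\|y\|_1\le b\). To the
request \(\Psi_r\) we assign the loss
\[
L(x):=\tau+\eta_r\Psi_r(\pi(x)),\qquad x\in X,
\]
where \(\eta_r>0\) depends only on \(\Psi_r\) and is so small that the
expected loss varies by at most \(s^2\) over \(X\). An affine function on
\(X\) is the restriction of a linear one, so \(L\) comes from return
scenarios. Moreover, \(\varrho(L(x))\le\tau\) if and only if
\(\pi(x)\in\Acc(\Psi_r)\), and \(\varrho'(L(x))\le\tau\) if and only if
\(\pi(x)\notin\Forb(\Psi_r)\).

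Use this loss in periods \((r-1)T+1,\dots,rT\), and keep the last loss in any
periods after \(RT\). The chaser answers \(z^r:=\pi(x^{(r-1)T+1})\). In that
period the policy sees no further than period \(rT\), so \(z^r\) does not
depend on later requests. The transaction costs of the policy are at least
\(\lambda_1c_{\min}s\len(z)\).

The plan that holds \(\iota(y^r)\) while the \(r\)th loss is in use is
feasible. Its transaction costs are at most \(2\lambda_1c_{\max}s\len(y)\).
Since \(\|x\|_2^2=1/n+\|x-x^0\|_2^2\) on \(X\), each of its terms \(f_t\) is
at most \(s^2+2\lambda_2b^2s^2\). Therefore
\[
\lambda_1c_{\min}s\,\E\len(z)\le\gamma v^*
\le\gamma\bigl(2\lambda_1c_{\max}s\len(y)+N(1+2\lambda_2b^2)s^2\bigr),
\]
which is~\eqref{transfer}.
\end{proof}

\section{Competitive Policies and Subadditivity}
\label{sec4}

In this section we prove the characterization. We first construct a policy
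under condition~\eqref{Cn}, and then show that the condition is necessary.

\subsection{The Convex-Hull Policy}

\begin{proposition}
\label{prop:hull}
If~\eqref{Cn} holds, there is a deterministic \(n\)-competitive policy with
planning horizon \(T=1\).
\end{proposition}

\begin{proof}
Since \(X\) has dimension \(n-1\), Carath\'eodory's theorem writes every
\(x\in\operatorname{conv}\Omega_t\) as a convex combination
\(\sum_{i=1}^n\theta_iu^i\) of points of \(\Omega_t\). By~\eqref{Cn},
\[
\varrho'(L^t(x))\le\sum_{i=1}^n\theta_i\varrho(L^t(u^i))\le\tau .
\]
Thus the policy may use any point of \(\operatorname{conv}\Omega_t\). On the
affine hull of \(X\), with the norm \(\|\cdot\|_c\), define
\[
g_t(w):=\min\{f_t(x)+2\|x-w\|_c:x\in\operatorname{conv}\Omega_t\}.
\]
This function is finite, nonnegative and convex, and \(g_t\le f_t\) on
\(\Omega_t\). Run the algorithm of Lemma~\ref{lem:sellke} from \(w_0=x^0\),
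and let \(x^t\) attain the minimum in \(g_t(w_t)\). By the triangle
inequality, the cost~\eqref{cost} is at most
\[
\sum_{t=1}^N\bigl(g_t(w_t)+\|w_t-w_{t-1}\|_c\bigr)\le n\opt\le nv^*.
\qedhere
\]
\end{proof}

\subsection{Necessity of Subadditivity}

We begin with a game on the line. For \(K\ge2\) and a finite set
\(A\subset(0,\infty)\), let
\[
Z_K(A):=\bigcup_{a\in A}(a/K,\,Ka).
\]
We call \((a/K,Ka)\) the \emph{zone} of \(a\). The next lemma says that
following the zones online can be much more expensive than following the
points with foresight, however wide the zones are.

\begin{lemma}
\label{lem:line}
Let \(K\ge2\) be an integer and \(\varepsilon\in(0,1)\). There are a finite
set \(\mathcal L\subset(0,\infty)\), an integer \(H\), and independent random
nonempty sets \(A_1,\dots,A_H\subset\mathcal L\) with the following
properties.
\begin{enumerate}
\item[\rm(i)] The shortest path that starts at \(0\), visits
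\(A_1,\dots,A_H\) in this order and returns to \(0\) has expected length at
most \(\varepsilon\).
\item[\rm(ii)] Let \((\mathcal F_r)\) be a filtration such that \(A_r\) is
\(\mathcal F_r\)-measurable and \(A_{r+1}\) is independent of
\(\mathcal F_r\). Every adapted real sequence \((\zeta_r)\) satisfies
\[
\mathbb P\Bigl(\zeta_r\in Z_K(A_r)\text{ for all }r\le H,\
\sum_{r<H}|\zeta_{r+1}-\zeta_r|\le1\Bigr)\le\varepsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(Q:=2K^2\). For integers \(\ell\ge1\), \(M\ge3\) and \(H\ge2\) to be
chosen, set
\[
\sigma:=\frac{2Q}{H-1},\qquad a_m:=\sigma Q^m,\qquad
\mathcal L:=\{a_1,\dots,a_M\}.
\]
The gap between the zones of \(a_m\) and \(a_{m+1}\) has length \(Ka_m\).
Hence the zone of \(a_m\) is at distance at least \(\sigma Q^{m-1}\) from all
other zones.

Define \(A_r\) for all \(r\ge1\) as follows. It contains \(a_1\) exactly when
\(r\) is odd, and \(a_2\) exactly when \(r\) is even. Each \(a_m\) with
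\(m\ge3\) is omitted with probability \(Q^{-m}\), independently over \(m\)
and \(r\).

For (i), call \(r\) \emph{good} if some \(a_m\) with \(m\ge3\) belongs to all
of \(A_r,\dots,A_{r+\ell Q^m-1}\). For each \(m\), this has probability
\((1-Q^{-m})^{\ell Q^m}\ge4^{-\ell}\). Thus \(r\) fails to be good with
probability at most \((1-4^{-\ell})^{M-2}\).

Build a path from consecutive stays, starting with \(r=1\). If the current
round is good, stay at such an \(a_m\) for \(\ell Q^m\) rounds, or until
round \(H\). Otherwise stay for one round at the available point among
\(a_1,a_2\). By passing through \(0\), we may charge \(2a\) to a stay at
\(a\). Complete stays of the first kind cost \(2\sigma/\ell\) per round, an
incomplete last stay costs at most \(2\sigma Q^M\), and a stay of the second
kind costs at most \(2\sigma Q^2\). As \(\sigma\le4Q/H\), the expected length
is at most
\begin{equation}
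\label{line1}
8Q\Bigl(\frac1\ell+\frac{Q^M}{H}+Q^2(1-4^{-\ell})^{M-2}\Bigr).
\end{equation}

For (ii), let \(D_r:=Q^m\mathbf 1\{a_m\notin A_{r+1}\}\) if \(\zeta_r\) lies
in the zone of some \(a_m\) with \(m\ge3\), and let \(D_r:=1\) otherwise.
Then \(\E[D_r\mid\mathcal F_r]=1\) and \(\E D_r^2\le Q^M\). On the event in
(ii), the sequence must change zones whenever its current point is removed,
and \(a_1,a_2\) are always removed after one round. Therefore
\(|\zeta_{r+1}-\zeta_r|\ge\sigma D_r/Q\) for all \(r<H\), and so
\[
\sum_{r<H}D_r\le\frac Q\sigma=\frac{H-1}2 .
\]
The variables \(D_r-1\) are martingale differences. By Chebyshev's
inequality, the event has probability at most
\begin{equation}
\label{line2}
\frac{4Q^M}{H-1}.
\end{equation}
Choosing first \(\ell\), then \(M\), and then \(H\) large makes
both~\eqref{line1} and~\eqref{line2} at most \(\varepsilon\).
\end{proof}

Until the end of Proposition~\ref{prop:hard}, assume that~\eqref{Cn} fails,
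and put \(d:=n-1\). Take \(Y_0,\dots,Y_d\) with
\(\Delta:=\varrho'(\sum_iY_i)-\sum_i\varrho(Y_i)>0\). Replace each \(Y_i\) by
\((2n/\Delta)(Y_i-\varrho(Y_i))-1\). Then
\begin{equation}
\label{witness}
\varrho(Y_0)=\dots=\varrho(Y_d)=-1,
\qquad
\varrho'(Y_0+\dots+Y_d)>0 .
\end{equation}

Fix \(\varepsilon\in(0,1)\) and an integer
\(K_0\ge\max\{2,\,d\max_i\|Y_i\|_\infty\}\), and let \(B_0:=1\). For
\(i=1,\dots,d\) in turn, apply Lemma~\ref{lem:line} with
\begin{equation}
\label{param}
K_i:=K_0B_{i-1},
\qquad
\varepsilon_i:=\frac{\varepsilon}{d\,H_1\cdots H_{i-1}} .
\end{equation}
This yields \(\mathcal L_i\), \(H_i\) and a law for a sequence of subsets of
\(\mathcal L_i\). Then choose an integer \(B_i\ge B_{i-1}\) with
\(B_i\ge\max\mathcal L_i/\min\mathcal L_i\). We write \(Z_i\) for
\(Z_{K_i}\).

The following lemma is the only place where~\eqref{witness} is used. It
pushes a chaser into a zone in at least one coordinate, at no cost to a path
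that rests on the product grid.

\begin{lemma}
\label{lem:block}
Let \(A^i\subset\mathcal L_i\) be nonempty for \(i=1,\dots,d\), and set
\[
U:=\{x\in\R^d:x_i\notin Z_i(A^i)\text{ for all }i\}.
\]
There is a finite sequence of requests, each accepting every point of
\(A^1\times\dots\times A^d\), such that any chaser whose answers all lie in
\(U\) travels more than \(1\) between its first and last answers.
\end{lemma}

\begin{proof}
Let \(\Pi:=\prod_i[\min A^i,\max A^i]\). For \(x\in U\cap\Pi\), consider the
request
\[
\Psi_x(z):=Y_0+\sum_{i=1}^d\frac{z_i}{x_i}\,Y_i .
\]
By~\eqref{witness}, it forbids \(x\). We claim that it accepts every
\(y\in A^1\times\dots\times A^d\).

Put \(w_0:=1\) and \(w_i:=y_i/x_i\). Since \(x\in U\cap\Pi\),
\[
w_i\in(0,1/K_i]\cup[K_i,B_i],\qquad i=1,\dots,d .
\]
Let \(j\) be the largest index \(i\ge1\) with \(w_i\ge K_i\), and let
\(j:=0\) if there is none. In both cases \(w_j\ge1\). For \(i>j\), we have
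\(w_i\le1/K_i\le w_j/K_0\). For \(i<j\), we have
\(w_i\le B_{j-1}=K_j/K_0\le w_j/K_0\). Consequently,
\[
\Bigl\|\frac{\Psi_x(y)}{w_j}-Y_j\Bigr\|_\infty
\le\frac{d\max_i\|Y_i\|_\infty}{K_0}\le1 .
\]
Since \(\varrho(Y_j)=-1\), it follows that \(\varrho(\Psi_x(y))\le0\), as
claimed.

The \(2d\) requests \(z\mapsto\min A^i-z_i\) and \(z\mapsto z_i-\max A^i\)
also accept the product, and together they forbid the complement of \(\Pi\).
Let \(\Pi^+:=\Pi+[-1,1]^d\). The set \(U\cap\Pi^+\) is compact, so it is
covered by the forbidden sets of a finite list of the above requests. We
include the \(2d\) half-space requests in the list. By compactness, there is
\(h\in(0,1]\) such that, for each \(x\in U\cap\Pi^+\), one request in the
list forbids all of \(B(x,h)\). For \(x\notin\Pi^+\), a half-space request
does so.

Present the list \(\lfloor1/h\rfloor+2\) times. If a pass ends with the
chaser at \(x\in U\), then during the next pass it must leave \(B(x,h)\). Its
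total travel is therefore at least \((\lfloor1/h\rfloor+1)h>1\).
\end{proof}

We call this sequence the \emph{block} of \((A^1,\dots,A^d)\). There are
finitely many blocks. By repeating requests, we give them all the same
length.

A chaser needs a zone in only one coordinate at a time, whereas a path on the
grid pays in all coordinates. We overcome this by nesting the games of
Lemma~\ref{lem:line}.

\begin{proposition}
\label{prop:hard}
There are \(R\), \(b\), and a random sequence of \(R\) requests, taking
finitely many values, with the following properties.
\begin{enumerate}
\item[\rm(i)] There is a random accepted path \(y\) with
\(\max_r\|y^r\|_1\le b\) and \(\E[\len(y)+\|y^R\|_1]\le\varepsilon\).
\item[\rm(ii)] With probability at least \(1-\varepsilon\), any given
randomized chaser travels more than \(1\) between its first and last answers.
\end{enumerate}
\end{proposition}

\begin{proof}
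We define a \emph{run of stage \(i\)} with given sets \(A^1,\dots,A^{i-1}\)
by downward recursion. A run of stage \(d+1\) is the block of
\((A^1,\dots,A^d)\). A run of stage \(i\le d\) has \(H_i\) steps. In step
\(r\), draw \(A^i_r\subset\mathcal L_i\) according to Lemma~\ref{lem:line},
and perform a run of stage \(i+1\) with the sets
\(A^1,\dots,A^{i-1},A^i_r\). All draws are independent. The required sequence
is a run of stage \(1\).

For (i), let the \(i\)th coordinate of \(y\) follow the path of
Lemma~\ref{lem:line}(i) during each run of stage \(i\). Then \(y\) always
lies in the current product \(A^1\times\dots\times A^d\), so it is accepted
and has norm at most \(b:=\sum_i\max\mathcal L_i\). There are
\(H_1\cdots H_{i-1}\) runs of stage \(i\). By~\eqref{param}, the expected
length, including the return to \(0\), is at most
\(\sum_iH_1\cdots H_{i-1}\varepsilon_i=\varepsilon\).

For (ii), say that a chaser \emph{survives} a run of stage \(i\) if it
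travels at most \(1\) between its first and last answers in the run, and all
these answers satisfy \(z_l\notin Z_l(A^l)\) for every \(l<i\). Let \(q_i\)
be the supremum of the survival probability over all chasers and all
\(A^1,\dots,A^{i-1}\). Lemma~\ref{lem:block} gives \(q_{d+1}=0\). We claim
that
\begin{equation}
\label{rec}
q_i\le\varepsilon_i+H_iq_{i+1},\qquad i=1,\dots,d .
\end{equation}

Conditionally on everything drawn before one of the \(H_i\) inner runs, the
chaser survives that run with probability at most \(q_{i+1}\). Hence it
survives some inner run with probability at most \(H_iq_{i+1}\).

Let \(\zeta_r\) be the \(i\)th coordinate of the first answer in step \(r\)
for which this coordinate lies in \(Z_i(A^i_r)\), with \(\zeta_r:=0\) if
there is no such answer. Let \(\mathcal F_r\) be generated by the seed of the
chaser and all draws in the first \(r\) steps. Suppose that the chaser
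survives the outer run but no inner run. In every step it travels at most
\(1\) and avoids the zones in the coordinates \(l<i\), so it must enter
\(Z_i(A^i_r)\). Thus \(\zeta_r\in Z_i(A^i_r)\) for all \(r\), and
\(\sum_r|\zeta_{r+1}-\zeta_r|\le1\). By Lemma~\ref{lem:line}(ii), this has
probability at most \(\varepsilon_i\), which proves~\eqref{rec}.

Iterating~\eqref{rec} gives
\(q_1\le\sum_iH_1\cdots H_{i-1}\varepsilon_i=\varepsilon\). Surviving a run
of stage \(1\) means exactly that the chaser travels at most \(1\).
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let \(n\ge2\), and let \(\varrho'\le\varrho\) be risk measures.
\begin{enumerate}
\item[\rm(i)] If~\eqref{Cn} holds, then \(\Gd(N,T)\le n\) for all \(N\) and
\(T\).
\item[\rm(ii)] If~\eqref{Cn} fails, then \(\Gr(N,T)\to\infty\) as
\(N/T\to\infty\).
\end{enumerate}
\end{theorem}

\begin{proof}
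Part (i) is Proposition~\ref{prop:hull}. For (ii), fix \(\varepsilon\), and
take \(R\) and \(b\) from Proposition~\ref{prop:hard}. Suppose that
\(N/T\ge R\) and that a \(\gamma\)-competitive policy exists. Apply
Lemma~\ref{lem:transfer} with \(s\) so small that \(C_bNs\le\varepsilon\),
and average~\eqref{transfer} over the random sequence. This gives
\(1-\varepsilon\le2\kappa\gamma\varepsilon\). Hence
\[
\Gr(N,T)\ge\frac{1-\varepsilon}{2\kappa\varepsilon}
\quad\text{whenever }N/T\ge R .
\]
Since \(\varepsilon\) is arbitrary, (ii) follows.
\end{proof}

For \(\varrho'=\varrho\), condition~\eqref{Cn} is equivalent to
subadditivity. For VaR, it is described by Lemma~\ref{lem:var}. This gives
the following corollary.

\begin{corollary}
\label{cor:main}
Let \(n\ge2\). The following statements hold for deterministic and for
randomized policies.
\begin{enumerate}
\item[\rm(i)] In the unrelaxed case, the optimal competitive ratio is bounded
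if and only if \(\varrho\) is coherent.
\item[\rm(ii)] If the benchmark may exceed \(\tau\) in \(k\) scenarios and
the policy in \(k'\) scenarios, where \(k\le k'<S\), the optimal competitive
ratio is bounded if and only if \(k'\ge nk\).
\end{enumerate}
\end{corollary}

\begin{remark}
An additive constant does not change Theorem~\ref{thm:main}(ii). Fix \(T\),
and suppose that for every \(N\) some policy has expected cost at most
\(\gamma v^*+C\), with \(\gamma\) and \(C\) independent of \(N\). Then
\eqref{transfer} holds with the extra term \(C/(\lambda_1c_{\min}s)\).
Concatenate \(J\) independent copies of the sequence in
Proposition~\ref{prop:hard}, take \(N=JRT\), and fix \(s\) with
\(C_bRTs\le\varepsilon\). Dividing by \(J\) and letting \(J\to\infty\) again
gives \(1-\varepsilon\le2\kappa\gamma\varepsilon\), which fails for small
\(\varepsilon\).
\end{remark}

\section{Growth Rates}
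\label{sec5}

The proof of Theorem~\ref{thm:main}(ii) covers every violation
of~\eqref{Cn}, but the divergence that it yields is very slow. This section
gives upper bounds for all risk measures, and polynomial lower bounds for
deterministic policies in the main cases. The positive constants \(c\) and
\(C\) may change from line to line and never depend on \(N\) or \(T\).

\subsection{Upper Bounds}

\begin{theorem}
\label{thm:upper}
For every pair of risk measures \(\varrho'\le\varrho\),
\[
\Gd(N,T)\le C\,(N/T)^{1-1/n},
\qquad
\Gr(N,T)\le C\log^2(2N/T),
\]
where \(C\) depends only on \(n\).
\end{theorem}

\begin{proof}
Divide the periods into \(R:=\lceil N/T\rceil\) consecutive groups of at most
\(T\) periods. Let \(w\) lie in the affine hull of \(X\), equipped with
\(\|\cdot\|_c\). Define \(g_r(w)\) as the least cost of starting at \(w\),
choosing \(x^t\in\Omega_t\) in each period of the \(r\)th group, and
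returning to \(w\), with costs counted as in~\eqref{cost}. The function
\(g_r\) is nonnegative and \(2\)-Lipschitz, and it is known in the first
period of the group.

Consider the task problem with these functions and \(w_0=x^0\). Given online
choices \(w_r\), a policy can carry out the plans attaining \(g_r(w_r)\). By
the triangle inequality, it pays no more than the task algorithm. Conversely,
take \(w_r\) to be the first allocation of an optimal plan in group \(r\).
Then \(\sum_rg_r(w_r)\le2v^*\) and \(\sum_r\|w_r-w_{r-1}\|_c\le v^*\), so
\(\opt\le3v^*\).

Let \(O_r\) be the optimal cost for the first \(r\) tasks. While \(O_r=0\),
stay at \(w_0\) at no cost. Split the other rounds into phases, where the
phase of \(D\in\{2^j:j\in\mathbb Z\}\) consists of the rounds with
\(D/2<O_r\le D\). Fix an integer \(\nu\ge1\). In the phase of \(D\), put
\(h:=D/\nu\). Let \(\mathcal N\ni w_0\) be a maximal subset of the closed
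ball of radius \(D\) about \(w_0\) with pairwise distances greater than
\(h\). Comparing volumes gives \(|\mathcal N|\le M:=(2\nu+1)^{n-1}\). Run the
algorithm of Lemma~\ref{lem:mts} on \(\mathcal N\) with the tasks
\(\widehat g_r:=(g_r-4h)_+\).

We claim that the optimum for these tasks on \(\mathcal N\) is at most
\(3D\). Let \((u_r)\) be optimal for the original tasks up to the last round
of the phase. Its cost is at most \(D\), so it stays in the ball. Follow it
on \(\mathcal N\), starting from \(w_0\), by moving to a point within \(h\)
of \(u_r\) whenever the distance to \(u_r\) exceeds \(2h\). Each such move
follows a displacement \(\delta>h\) of \((u_r)\) since the previous move or
the start, and it has length at most \(\delta+2h\le3\delta\). At points
within \(2h\) of \(u_r\), we have \(\widehat g_r\le g_r(u_r)\). This proves
the claim.

By Lemma~\ref{lem:mts} and \(g_r\le\widehat g_r+4h\), the expected cost of
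the phase is at most \((7\beta+4R/\nu)D\). The values of \(D\) that occur sum
to at most \(4O_R\le12v^*\). The ratio of the policy is therefore at most
\[
12\,(7\beta+4R/\nu).
\]
In the deterministic case, take \(\nu=\lceil R^{1/n}\rceil\) and
\(\beta=2M-1\). In the randomized case, take \(\nu=R\) and
\(\beta=O(\log^2M)\).
\end{proof}

\subsection{Lower Bounds for Deterministic Policies}

Throughout this subsection, \(R:=\lfloor N/T\rfloor\). All our bounds come
from the following averaging argument.

\begin{lemma}
\label{lem:adaptive}
Let \(1\le d\le n-1\), let \(y\) be a random vector in \(\R^d\), and let
\(b,h,\omega>0\). Suppose that for each \(x\in\R^d\) there are a request
\(\Psi_x\) and a radius \(h_x\ge h\) such that
\[
B(x,h_x)\subset\Forb(\Psi_x),
\qquad
\E\dist(y,\Acc(\Psi_x))\le\omega h_x,
\]
and such that \(\|y\|_1+\dist(y,\Acc(\Psi_x))\le b\) always holds. Then
\[
\Gd(N,T)\ge\frac1\kappa\Bigl(\frac{\E\|y\|_1}{hR}+2\omega\Bigr)^{-1}.
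\]
\end{lemma}

\begin{proof}
Take the chaser that Lemma~\ref{lem:transfer} assigns to a deterministic
\(\gamma\)-competitive policy, and present \(\Psi_{z^{r-1}}\) in round \(r\).
This is a fixed sequence of requests, and
\[
\len(z)\ge\Sigma:=\sum_{r=1}^Rh_{z^{r-1}}\ge hR .
\]
Let \(y^r\) be a nearest point to \(y\) among those accepted in round \(r\).
Then \(\len((y^r)_r)\le\|y\|_1+2\sum_r\|y^r-y\|_1\), and the right side has
expectation at most \(\E\|y\|_1+2\omega\Sigma\). Dividing~\eqref{transfer} by
\(\Sigma\), we obtain
\[
1\le\kappa\gamma\Bigl(\frac{\E\|y\|_1+C_bNs}{hR}+2\omega\Bigr).
\]
It remains to let \(s\to0\).
\end{proof}

We first show that, without relaxation, there is no behavior between bounded
and polynomial growth.

\begin{theorem}
\label{thm:gap}
If \(\varrho'=\varrho\) is not coherent, then \(\Gd(N,T)\ge c\,(N/T)^{1/3}\).
\end{theorem}

\begin{proof}
After subtracting constants, there are \(Y_0,Y_1\) such that
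\(q(u):=\varrho((1-u)Y_0+uY_1)\) satisfies \(q(0)=q(1)=0\) and
\(q_0:=q(1/2)>0\). The function \(q(u)-q_0u(1-u)\) attains its maximum over
\([0,1]\) at an interior point \(u_0\). Hence, for an affine function \(\ell\)
with \(\ell(u_0)=q(u_0)\),
\[
q(u)\le\ell(u)-q_0(u-u_0)^2,\qquad u\in[0,1].
\]
Subtract the constant loss \(\ell(u)\) from \((1-u)Y_0+uY_1\), move \(u_0\)
to the origin, and rescale the argument and the values. This gives an affine
map \(W:\R\to\R^S\) such that \(\varphi:=\varrho\circ W\) satisfies
\[
\varphi(0)=0,\qquad\varphi(v)\le-v^2\quad\text{for }|v|\le2 .
\]
Let \(\Lambda\ge1\) be a Lipschitz constant of \(\varphi\), and put
\(\delta:=R^{-1/3}/2\).

The set \(F:=\{v\in[-2,2]:\varphi(v)+\delta^2>0\}\) is an open subset of
\((-\delta,\delta)\) that contains \((-\delta^2/\Lambda,\delta^2/\Lambda)\).
Let \((\bar v-h,\bar v+h)\) be a longest component of \(F\). Then
\(\delta^2/\Lambda\le h\le1/2\), and every point of \(F\) is within \(h\) of
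\([-2,2]\setminus F\).

Take \(d=1\), and let \(y\) be uniform on \([-1/2,1/2]\). Define
\[
\Psi_x(z):=
\begin{cases}
W(z-x+\bar v)+\delta^2,&|x|\le1,\\
\operatorname{sign}(x)\,z-1/2,&|x|>1 .
\end{cases}
\]
In both cases \(B(x,h)\) is forbidden. In the second case \(y\) is accepted.
In the first case \(y-x+\bar v\in[-2,2]\), so \(y\) is accepted except on an
event of probability at most \(2\delta\), on which it is within \(h\) of an
accepted point. Lemma~\ref{lem:adaptive} applies with \(\omega=2\delta\) and
gives
\[
\Gd(N,T)\ge\frac1\kappa\Bigl(\frac{\Lambda}{2\delta^2R}+4\delta\Bigr)^{-1}
=\frac{R^{1/3}}{2\kappa(\Lambda+1)} .
\qedhere
\]
\end{proof}

For VaR, we obtain the exact order under small relaxations, and polynomial
growth under relaxations proportional to \(n\).

\begin{theorem}
\label{thm:var}
Let \(\varrho=V_k\) and \(\varrho'=V_{k'}\), with \(k\le k'<S\).
\begin{enumerate}
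\item[\rm(i)] If \(k'<2k\), then \(\Gd(N,T)\ge c\,(N/T)^{d/(d+1)}\), where
\(d:=\min\{n-1,\,2k-k'\}\). In particular, if \(k'\le2k-n+1\), then
\[
c\,(N/T)^{1-1/n}\le\Gd(N,T)\le C\,(N/T)^{1-1/n}.
\]
\item[\rm(ii)] If \(k'<(\lfloor n/4\rfloor+1)k\), then
\(\Gd(N,T)\ge c\,(N/T)^{\theta}\) for some \(\theta>0\) independent of \(N\)
and \(T\).
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), put \(j:=k'-k+1\), so that \(2j+d-1\le k'+1\). Take the vectors of
Lemma~\ref{lem:gale}, scaled so that \(\|a_i\|_\infty\le1\), and add zero
vectors to obtain \(a_1,\dots,a_{k'+1}\). The \(j\)th smallest of the numbers
\(\langle a_i,u\rangle\) is continuous and negative on the unit sphere. Hence
there is \(\Lambda\) such that at least \(j\) of them are at most \(-1\)
whenever \(\|u\|_1\ge\Lambda\).

Let the \(i\)th component of \(\Psi_x(z)\) be \(1+\langle a_i,z-x\rangle\)
for \(i\le k'+1\), and \(0\) otherwise. On \(B(x,1)\) there are \(k'+1\)
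positive components, so this ball is forbidden. Outside \(B(x,\Lambda)\)
there are at most \(k'+1-j=k\), so all such points are accepted. Let \(y\) be
uniform on \([0,R^{1/(d+1)}]^d\). Lemma~\ref{lem:adaptive} applies with
\[
h=1,\qquad\omega=\Lambda(2\Lambda)^dR^{-d/(d+1)},\qquad
\E\|y\|_1\le dR^{1/(d+1)} .
\]
This gives the lower bound. The upper bound is Theorem~\ref{thm:upper}.

\medskip
For (ii), put \(m:=\lfloor n/4\rfloor+1\). Since \(k\le k'<mk\), we have
\(m\ge2\). Let \(q:=2m-1\) and \(d:=2q-3\le n-1\). Consider the curve
\(\chi(t):=(t,t^2,\dots,t^d)\), \(t\in[0,1]\), and its convex hull
\(\mathcal C\). Composition with \(\chi\) identifies affine functions on
\(\R^d\) with polynomials of degree at most \(d\).

We first show that each interior point \(x\) of \(\mathcal C\) is forbidden
by a request that accepts the whole curve. Such an \(x\) is the mean of
\(\chi\) under a probability measure that dominates a positive multiple of
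Lebesgue measure. Gaussian quadrature for this measure gives nodes
\(t_1<\dots<t_q\) and positive weights \(\mu_l\), summing to one, with
\(x=\sum_l\mu_l\chi(t_l)\). For each of the \(m\) odd indices \(i\), define
\[
P_i(t):=\prod_{|l-i|=1}\frac{t-t_l}{t_i-t_l}\ \prod_{|l-i|>1}(t-t_l)^2 ,
\]
where \(l\) ranges over \(1,\dots,q\). This polynomial has degree at most
\(d\), is positive at \(t_i\), and vanishes at the other nodes. Thus the
corresponding affine function is positive at \(x\). Moreover, \(P_i\le0\)
outside \((t_{i-1},t_{i+1})\), where \(t_0:=-\infty\) and
\(t_{q+1}:=\infty\), and these \(m\) intervals are disjoint.

Divide \(k'+1\) scenarios into \(m\) groups of size at most \(k\). Use one of
the \(m\) affine functions on each group, and \(0\) on the remaining
scenarios. The resulting request forbids \(x\) and accepts the curve.

Let \(\eta(x)\) be the supremum of the radii in \([0,1]\) of balls about
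\(x\) that are forbidden by some request accepting the curve. The function
\(\eta\) is \(1\)-Lipschitz, positive in the interior of \(\mathcal C\), and
semi-algebraic by the Tarski--Seidenberg theorem. The \L ojasiewicz
inequality \cite[Corollary~2.6.7]{BCR} therefore gives \(a\ge1\) such that
\[
\eta(x)\ge c\dist(x,\partial\mathcal C)^a,\qquad x\in\mathcal C .
\]

Now put \(\delta:=R^{-1/(2a)}\), and let \(y:=\chi(t)\) with \(t\) uniform on
\([0,1]\). If \(x\in\mathcal C\) and \(\dist(x,\partial\mathcal C)>\delta\),
choose a request that accepts the curve and forbids a ball about \(x\) of
radius \(h_x\ge c\delta^a\).

For any other \(x\), a supporting or separating hyperplane gives an affine
function \(\phi\) with \(\|\nabla\phi\|_\infty=1\), \(\phi\le0\) on
\(\mathcal C\), and \(\phi(x)\ge-\delta\). The request \(\phi+2\delta\)
forbids \(B(x,\delta)\), and we set \(h_x:=\delta\). The distance from \(y\)
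to its accepted set is
\[
(\phi(y)+2\delta)_+\le2\delta\,\mathbf 1\{|\phi(\chi(t))|\le2\delta\}.
\]
The polynomial \(\phi\circ\chi\) has a coefficient of modulus one, so its
maximum modulus on \([0,1]\) is at least a positive constant depending on
\(d\). By the Remez inequality \cite[Theorem~5.1.1]{BE}, the last event has
probability at most \(C\delta^{1/d}\).

Lemma~\ref{lem:adaptive} now applies with \(h=cR^{-1/2}\) and
\(\omega=C\delta^{1/d}\). This proves (ii) with \(\theta=1/(2ad)\).
\end{proof}

Table~\ref{tab:var} summarizes the results for VaR.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Exceedances permitted to the policy & Optimal deterministic ratio\\
\hline
\(k'\le2k-n+1\) & \(\Theta((N/T)^{1-1/n})\)\\
\(k'\le nk/4\) & at least a positive power of \(N/T\)\\
\(k'<nk\) & unbounded, even with randomization\\
\(k'\ge nk\) & at most \(n\)\\
\hline
\end{tabular}
\caption{VaR constraints on \(n\) assets, when the benchmark is permitted
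\(k\) exceedances and \(1\le k\le k'<S\).}
\label{tab:var}
\end{table}

\begin{remark}
The experiments in \cite{Nguyen} use \(n=30\), \(S=500\) and
\(\alpha=0.95\), so \(k=25\). At this confidence level, the optimal
deterministic ratio lies between constant multiples of \((N/T)^{25/26}\) and
\((N/T)^{29/30}\). It still grows polynomially if the policy may use any
fixed level in \((0.6,0.95]\). Since \(nk>S\), no positive confidence level
makes it bounded. If both the policy and the benchmark use a CVaR limit
instead, the ratio is at most \(30\). These are worst-case statements. Our
hard instances involve small trades and losses close to the limit, and they
do not describe any particular market data.
\end{remark}

\section{Conclusion}
\label{sec6}

We determined when a multi-period portfolio problem with risk constraints and
transaction costs can be run on a rolling horizon within a bounded factor of
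its optimal cost. This is possible exactly when the investor's risk measure
is dominated by the \(n\)-fold inf-convolution of the benchmark's measure.
Thus, whenever any policy has a bounded ratio, the convex-hull policy has
one, and it needs neither lookahead nor randomization.

For an unrelaxed limit, the condition is coherence, and its failure forces
polynomial growth of the deterministic ratio. For VaR, the condition is that
the permitted number of exceedances be multiplied by the number of assets.
Under small relaxations we found the exact order \((N/T)^{1-1/n}\), which
also gives the worst-case value of a longer planning horizon.

Several questions remain open. We have not determined the exact growth for
randomized policies, or for VaR under intermediate relaxations. Our policies
are not claimed to run in time polynomial in \(n\). Finally, we required the
risk limit to hold for almost every seed. We do not know whether a relaxation
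factor close to one suffices for every \(n\) when the exceedance probability
is averaged over the seed as well.

\end{document}
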